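\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{{\mathbb{P}_n}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sob}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the phase transition\\ in nonparametric regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Zhu (2021) gives the minimax rate of the mean integrated squared error (MISE) over H\"older and Sobolev classes of smoothness $\gamma+1$, with constants that depend on neither $n$ nor $\gamma$: (i) the rate is $n^{-\frac{2\gamma+2}{2\gamma+3}}$ if $n>(\gamma+1)^{2\gamma+3}$; (ii) otherwise it is $\frac{\log n}{n\log\log n}$. This paper gives a short, self-contained proof, for the same estimators and under the same assumptions. The lower bounds come from one hypercube of piecewise polynomials. The upper bounds come from Taylor's formula and two variance computations. No metric entropy, chaining or concentration inequality is needed, and the two regimes are handled together. The proof also yields explicit constants and removes the exponential remainder from the original upper bounds.
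\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $f$ is an unknown function on an interval with $s=\gamma+1$ bounded derivatives. For fixed $s$, the minimax MISE has order $n^{-2s/(2s+1)}$ (Stone, 1982; Tsybakov, 2009). The constants in this classical statement depend on $s$, so it does not say how large $n$ must be before the rate describes the risk. Theorems 1--3 of Zhu (2021) answer this question. With unit noise variance, the classical rate is correct uniformly in $s$ when $n>s^{2s+1}$. Below that threshold the rate is $\frac{\log n}{n\log\log n}$. Kernel ridge regression (KRR) attains these rates over the Sobolev class, and constrained nonparametric least squares (CNLS) attains them over the H\"older class.

We prove these three theorems by counting dimensions. In each regime the rate has the form $\sigma^2D/n$, and we show that the class behaves like a model with $D$ parameters:
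\begin{itemize}
\item it contains a hypercube whose dimension has order $D$ and whose side has order $\sigma/\sqrt n$;
\item its effective dimension is at most $8D$ under every design distribution, including the empirical one.
\end{itemize}
Both counts use piecewise polynomials, and both can be crude. The reason is that $D$ is determined by an inequality of the form $D^{2k+1}\geq n/\sigma^2$. Losing a factor $C^k$ in a $k$th order estimate therefore changes $D$ by a constant factor only.

\section{Overview of our results}

\subsection{Preliminaries}

\textbf{Notation.} The interval $I$ is $[0,1]$ in the Sobolev case and $[-1,1]$ in the H\"older case. We write $|g|_\infty$, $|g|_2$ and $|g|_{2,\Q}$ for the norms of $L^\infty(I)$, $L^2(I)$ and $L^2(\Q)$, and $\Q g=\int g\,d\Q$. The law of $X_i$ is $\PP$, the empirical measure of $X=(X_1,\dots,X_n)$ is $\Pn$, and
\[
|g|_n=|g|_{2,\Pn},\qquad \langle\varepsilon,g\rangle_n=\frac1n\sum_{i=1}^n\varepsilon_ig(X_i).
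\]
Let $\W_s$ be the space of functions on $I$ such that $g^{(s-1)}$ is absolutely continuous and $g^{(s)}\in L^2(I)$.

\begin{definition}[standard smoothness classes]
Fix a radius $R>0$. For an integer $s\geq1$, the H\"older class on $[-1,1]$ is
\[
\U_s=\{g\in\W_s:\ |g^{(j)}|_\infty\leq R\text{ for }j=0,\dots,s\}.
\]
The Sobolev class on $[0,1]$ is $\Sob_s=\{g\in\W_s:|g|_{\HH,s}\leq R\}$, where
\[
|g|_{\HH,s}^2=\sum_{j<s}g^{(j)}(0)^2+|g^{(s)}|_2^2 .
\]
\end{definition}

These are the classes of Zhu (2021), with $s=\gamma+1$ and $R=\overline C$.\footnote{The H\"older class there can also be read as containing only $C^\infty$ functions. The minimax risk is the same under this reading. Indeed, dilation and mollification show that the $C^\infty$ members are uniformly dense in $\U_s$, and the risk of an estimator truncated to $[-R,R]$ is continuous in $f$ for the supremum norm. The proof of Theorem \ref{thm:holder} applies unchanged to a minimizer over this convex subclass.}

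\medskip\noindent\textbf{The two regimes.} Let $\sigma^2$ be the noise variance and $N=n/\sigma^2$. Let $m$ be the smallest positive integer with $N\leq m^{2m+1}$; this is $\gamma^*+1$ in Zhu (2021). Define
\begin{equation}\label{eq:D}
(k,D)=\begin{cases}\big(s,\ N^{1/(2s+1)}\big)&\text{if }N>s^{2s+1}\quad\text{(``large $n$'')},\\[2pt]
(m,\ m)&\text{if }N\leq s^{2s+1}\quad\text{(``small $n$'')},\end{cases}
\qquad r^2=\frac DN .
\end{equation}
Thus $r^2=(\sigma^2/n)^{2s/(2s+1)}$ for large $n$ and $r^2=\sigma^2m/n$ for small $n$. From $(m-1)^{2m-1}<N\leq m^{2m+1}$ we get $m\sim\frac{\log N}{2\log\log N}$ as $N\to\infty$, so these are the rates in the abstract.

The proofs use only two properties of (\ref{eq:D}):
\begin{align}
&k\leq\min\{s,D\}\quad\text{and}\quad D^{-2k}\leq r^2,\label{eq:up}\\
&(D/2)^{2\nu+1}\leq N\quad\text{whenever }1\leq\nu\leq\min\{s,D/2\}.\label{eq:low}
\end{align}
Property (\ref{eq:up}) is immediate, its second part being $N\leq D^{2k+1}$. For large $n$, (\ref{eq:low}) follows from $D^{2s+1}=N$. For small $n$, its hypothesis forces $1\leq\nu\leq m/2\leq m-1$, so its left side is at most $(m-1)^{2m-1}<N$.

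\subsection{Our contributions}

The main contribution is a simpler proof. The argument of Zhu (2021) first develops covering and packing bounds for three subclasses: polynomial, H\"older and ellipsoid. It then combines them with nine supporting lemmas on Fano's inequality, local complexities, entropy integrals and kernels. Our argument needs calculus, orthonormal bases, the formula for the Legendre polynomials and Pinsker's inequality.

It also strengthens the statements in three ways.
\begin{itemize}
\item The original upper bounds have the form $C[r^2+\exp(-cnr^2)]$, and ours have the form $Cr^2$. This matters for small $n$, where $\exp(-cnr^2)=n^{-o(1)}$ is much larger than $r^2$.
\item All constants are explicit, and the MISE upper bounds need only second moments of the noise.
\item The estimators may use any degree of smoothness between $k$ and $s$. The original theorems concern the degree $k$.
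\end{itemize}

\subsection{Related literature and the novelty of our results}

The theorem, including the threshold and the choice of estimators, is due to Zhu (2021). We know of no other proof with constants uniform in $s$. As noted there, the rate $\frac{\log n}{n\log\log n}$ had appeared earlier for analytic functions; see Ibragimov (2001).

Our lower bound uses the method of Assouad (1983). The familiar construction places one bump in each cell of a partition (Stone, 1982; Tsybakov, 2009). We place up to $s$ orthonormal polynomial bumps in each cell. This keeps the constants uniform in $s$, and it covers the small $n$ regime as the case of a single cell.\footnote{It also avoids a step that we could not verify in Appendix D.1 of Zhu (2021). The packing used there has constant terms on a grid of at least $2^{\gamma^*+1}$ points with spacing of order $\delta$, while the Kullback--Leibler bound takes all pairwise distances to be $O(\delta)$.}

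Our upper bound uses the effective dimension of Zhang (2005) and Caponnetto and De Vito (2007), and the basic inequality for least squares (van de Geer, 2000). The variance computation in Lemma \ref{lm:moments}(ii) is a coordinate form of the second moment bound for empirical covariance operators in Lin, Guo and Zhou (2017). Mourtada and Rosasco (2022) give another elementary analysis of ridge regression, based on exchangeability and operator convexity. These KRR results take the effective dimension as an input, and they do not treat CNLS over a H\"older class. Counting dimensions by piecewise polynomials is classical (Birman and Solomyak, 1967). What we add is a count that is uniform in the order and in the design measure, for a weighted norm that serves both classes and both estimators.

\subsection{Organization}

Section \ref{sec:rates} states the minimax results, which are proved in Appendix \ref{app:rates}. Section \ref{sec:dim} states the two dimension counts, which are proved in Appendix \ref{app:dim}. Section \ref{sec:disc} discusses the scope of the argument.

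\section{Minimax optimal rates for the standard classes}\label{sec:rates}

\begin{assumption}\label{as}
In (\ref{eq:model}), the $X_i$ are i.i.d.\ with law $\PP$ on $I$. The $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $X$.
\end{assumption}

Zhu (2021) takes $\sigma$, $R$ and the density bound $c$ below to be of order one. Under that convention, all constants in this section are universal.

\subsection{Mean integrated squared error rates}

\begin{theorem}[lower bounds]\label{thm:lower}
Let Assumption \ref{as} hold, and let $\PP$ have a density $p\geq c>0$ on $I$. Put $\eta=\min\{1/4,\ cR^2,\ R^2/\sigma^2\}$. For all $n,s\geq1$ and $\F\in\{\Sob_s,\U_s\}$,
\[
\inf_{\tilde f}\sup_{f\in\F}\E|\tilde f-f|_{2,\PP}^2\geq\frac{\eta}{12000}\,r^2 .
\]
\end{theorem}

The KRR estimator of order $\ell$ is
\begin{equation}\label{eq:krr}
\hat f=\arg\min_{g\in\W_\ell}\ \frac1n\sum_{i=1}^n(Y_i-g(X_i))^2+\lambda|g|_{\HH,\ell}^2 .
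\end{equation}
By the representer theorem, this is the estimator with weights $(\mathbb K_\ell+\lambda I_n)^{-1}Y/\sqrt n$ in Zhu (2021), where $\mathbb K_\ell$ is the kernel matrix divided by $n$. Below we write $A=2+48/\sigma^2$.

\begin{theorem}[upper bounds, Sobolev class]\label{thm:sob}
Let Assumption \ref{as} hold. Let $\hat f$ be (\ref{eq:krr}) with $k\leq\ell\leq s$ and $r^2/\kappa\leq\lambda\leq\kappa r^2$ for some $\kappa\geq1$. Then
\[
\sup_{f\in\Sob_s}\E|\hat f-f|_{2,\PP}^2\leq32\kappa^2A(16+R^2)\,r^2 .
\]
\end{theorem}

The CNLS estimator of order $\ell$ is any measurable choice of
\begin{equation}\label{eq:cnls}
\hat f\in\arg\min_{g\in\U_\ell}\ \frac1n\sum_{i=1}^n(Y_i-g(X_i))^2 .
\end{equation}

\begin{theorem}[upper bounds, H\"older class]\label{thm:holder}
Let Assumption \ref{as} hold. Let $\hat f$ be (\ref{eq:cnls}) with $k\leq\ell\leq s$. Then
\[
\sup_{f\in\U_s}\E|\hat f-f|_{2,\PP}^2\leq8A(1+4R^2)\,r^2 .
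\]
\end{theorem}

With $\ell=k$, the two lines of (\ref{eq:D}) give parts (i) and (ii) of Theorems 1--3 in Zhu (2021). The upper bounds place no condition on $\PP$, and the lower bound does not need $p$ to be bounded above.

\subsubsection*{Other noise distributions}

The proofs of Theorems \ref{thm:sob} and \ref{thm:holder} use only that $\E(\varepsilon_i^2\mid X)\leq\sigma^2$ and $\E(\varepsilon_i\varepsilon_j\mid X)=0$ for $i\neq j$. For i.i.d.\ pairs $(X_i,\varepsilon_i)$, the proof of Theorem \ref{thm:lower} uses only that the Kullback--Leibler divergence between the conditional law of $\varepsilon_i$ given $X_i$ and its shift by $u$ is at most $u^2/(2\sigma^2)$. Both conditions allow heteroscedastic and non-Gaussian noise.

\subsection{Sample mean squared error rates}

\begin{corollary}\label{cor:smse}
In the setting of Theorem \ref{thm:sob} or Theorem \ref{thm:holder}, for every $f$ in the class and every $t>0$,
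\[
|\hat f-f|_n^2\leq C(1+t)\,r^2
\]
with probability at least $1-\exp(-tnr^2/\sigma^2)$. The constant $C$ depends only on $R$ and $\kappa$.
\end{corollary}

\subsection{Infinitely smooth functions}

Let $\U_\infty=\bigcap_s\U_s$, and let $\Sob_\infty$ consist of the functions $\sum_{j\geq0}a_jx^j/j!$ on $[0,1]$ with $\sum_ja_j^2\leq R^2$.

\begin{corollary}\label{cor:inf}
Theorems \ref{thm:lower}--\ref{thm:holder} hold for $s=\infty$, with $k=D=m$ and any finite $\ell\geq m$.
\end{corollary}

\section{Hypercubes and effective dimensions}\label{sec:dim}

The results of this section are deterministic.

\subsection{A hypercube inside the class}

\begin{lemma}\label{lm:cube}
In the setting of Theorem \ref{thm:lower}, put $\delta=\sqrt{\eta/N}$. There are $d\geq D/6000$ functions $\phi_1,\dots,\phi_d$, orthonormal in $L^2(\PP)$, such that
\[
f_\omega:=\delta\sum_{j=1}^d\omega_j\phi_j\in\F\qquad\text{for all }\omega\in\{-1,1\}^d .
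\]
\end{lemma}

\subsection{One norm for both classes}

With $k$ as in (\ref{eq:D}), equip $\W_k$ with the norm
\[
\|g\|^2=\sum_{j<k}2^{-j}g^{(j)}(0)^2+|g^{(k)}|_2^2 .
\]
It is then a separable Hilbert space, isomorphic to $\mathbb R^k\times L^2(I)$. The weights $2^{-j}$ keep the radius of $\U_k$ bounded as $k$ grows.

\begin{lemma}\label{lm:norms}
(i) $|g|_\infty^2\leq6\|g\|^2$ for $g\in\W_k$.

(ii) $\|g\|\leq2R$ for $g\in\U_k$.

(iii) If $I=[0,1]$ and $1\leq j\leq j'$, then $|g|_{\HH,j}\leq2|g|_{\HH,j'}$ for $g\in\W_{j'}$. In particular, $\|g\|\leq2|g|_{\HH,\ell}$ for $\ell\geq k$.
\end{lemma}

\subsection{The effective dimension}

For a probability measure $\Q$ on $I$, define
\[
\|g\|_\Q^2=|g|_{2,\Q}^2+r^2\|g\|^2 .
\]
By Lemma \ref{lm:norms}(i), this Hilbert norm is equivalent to $\|\cdot\|$.

\begin{lemma}\label{lm:dim}
For every probability measure $\Q$ on $I$, the space $(\W_k,\|\cdot\|_\Q)$ has an orthonormal basis $(e_j)$ with $\sum_j|e_j|_{2,\Q}^2\leq8D$.
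\end{lemma}

The sum in Lemma \ref{lm:dim} is the effective dimension $\mathrm{tr}\,\Sigma(\Sigma+r^2)^{-1}$, where $\Sigma$ is the covariance operator of $\Q$ on $(\W_k,\|\cdot\|)$. We will not need this description.

\section{Discussions}\label{sec:disc}

\subsection{How much smoothness to exploit}

In the small $n$ regime it suffices to exploit $m\approx\frac{\log n}{2\log\log n}$ derivatives. Theorems \ref{thm:sob} and \ref{thm:holder} show that exploiting more does not worsen the rate of these two estimators. In particular, when $s$ and $R$ are known, CNLS over $\U_s$ is rate optimal on both sides of the threshold without any change of order. This conclusion relies on the constraint or penalty, and says nothing about unrestricted polynomial fits of high order.

\subsection{Open questions}

We have not reproved the entropy bounds of Zhu (2021), which our argument bypasses. Nor have we treated the non-standard and multivariate classes in the appendices of that paper. It would be interesting to carry out the two dimension counts for those classes. Our constants are far from sharp, and the exact behavior of the risk near $N=s^{2s+1}$ is not determined here.

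\appendix

\section{Proofs for Section \ref{sec:dim}}\label{app:dim}

\subsection{Proof for Lemma \ref{lm:cube}}

\textbf{Step 1: a polynomial inequality.} Every polynomial $q$ of degree less than $L$ satisfies
\begin{equation}\label{eq:poly}
\max_{[0,1]}|q^{(j)}|\leq7^LL^j\Big(\int_0^1q^2\Big)^{1/2},\qquad j\geq0 .
\end{equation}
To see this, recall that the shifted Legendre polynomials $P_v(x)=\sum_{i=0}^v\binom vi\binom{v+i}i(-x)^i$ are orthogonal on $[0,1]$, with $\int_0^1P_v^2=1/(2v+1)$. The absolute values of the coefficients of $P_v$ sum to at most $\sum_i\binom vi2^{v+i}=6^v$. Normalize $\int_0^1q^2=1$ and write $q=\sum_{v<L}\alpha_v\sqrt{2v+1}\,P_v$, so that $\sum_v\alpha_v^2=1$. By Cauchy--Schwarz, the absolute values of the coefficients of $q$ sum to at most
\[
6^{L-1}\sum_{v<L}|\alpha_v|\sqrt{2v+1}\leq L\,6^{L-1}\leq7^L .
\]
Each differentiation multiplies this sum by at most $L$, which proves (\ref{eq:poly}).

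\medskip\noindent\textbf{Step 2: the construction.} If $D<3000$, take $d=1$ and $\phi_1=1$. The constants $\pm\delta$ lie in $\F$ because $\delta^2\leq R^2/n$. Otherwise put
\[
b=\min\Big\{s,\Big\lfloor\frac D{3000}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac D{3000\,b}\Big\rfloor,\qquad d=bJ .
\]
Then $D/6000\leq d\leq D/3000$, and $J=1$ whenever $b<s$.

Divide $I$ into $J$ cells of equal length $h\geq1/J$. On a cell $[a,a+h]$, consider the $b$-dimensional space of polynomials
\[
(x-a)^b(a+h-x)^b\,q(x),\qquad\deg q<b,
\]
extended by zero outside the cell. Since $p\geq c$, this space has a basis that is orthonormal in $L^2(\PP)$. Together, the $J$ bases form an orthonormal system $\phi_1,\dots,\phi_d$. Each $\phi_j$ lies in $\W_s$: if $J=1$ it is a polynomial on $I$, and if $J>1$ it vanishes to order $b=s$ at both ends of its cell.

\medskip\noindent\textbf{Step 3: the derivatives.} Let $g=\sum_j\omega_j\phi_j$. On each cell, $g$ is a polynomial of degree less than $3b$, and the integral of $g^2p$ over the cell equals $b$. Hence
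\[
\int_0^1g(a+hu)^2\,du\leq\frac b{ch}\leq\frac dc .
\]
Applying (\ref{eq:poly}) to $u\mapsto g(a+hu)$ and using $3b/h\leq3d$, we get
\[
|g^{(j)}|_\infty\leq343^b(3d)^j\sqrt{d/c},\qquad j\leq s .
\]
Put $\nu=\min\{s,3b\}$. Then $b\leq\nu\leq\min\{s,D/2\}$, and $g^{(j)}=0$ for $\nu<j\leq s$. Using $\nu+1\leq2^\nu$, then $1500d\leq D/2$ and (\ref{eq:low}),
\[
\sum_{j=0}^s|g^{(j)}|_\infty^2\leq2^\nu(1029\,d)^{2\nu}\,\frac dc\leq\frac{(1500\,d)^{2\nu+1}}c\leq\frac Nc .
\]
Therefore $\sum_{j=0}^s|f_\omega^{(j)}|_\infty^2\leq\eta/c\leq R^2$. This gives $f_\omega\in\F$ for either class.\qed

\subsection{Proof for Lemma \ref{lm:norms}}

For $g\in\W_j$ and $a,x\in I$, Taylor's formula and Cauchy--Schwarz give
\begin{equation}\label{eq:taylor}
\Big|g(x)-\sum_{i<j}\frac{g^{(i)}(a)}{i!}(x-a)^i\Big|
=\Big|\int_a^x\frac{(x-t)^{j-1}}{(j-1)!}\,g^{(j)}(t)\,dt\Big|
\leq\frac{\sqrt j}{j!}\,|x-a|^{j-\frac12}\,|g^{(j)}|_2 .
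\end{equation}
Taking $a=0$ yields
\begin{equation}\label{eq:sup}
|g|_\infty\leq\sum_{i<j}\frac{|g^{(i)}(0)|}{i!}+|g^{(j)}|_2 .
\end{equation}
Claim (i) follows from (\ref{eq:sup}) and Cauchy--Schwarz, since $1+\sum_{i\geq0}2^i/(i!)^2<6$. Claim (ii) holds because each of the two terms of $\|g\|^2$ is at most $2R^2$.

For (iii), let $j<j'$ and apply (\ref{eq:sup}) to $g^{(j)}\in\W_{j'-j}$. Since $1+\sum_{i\geq0}1/(i!)^2<4$,
\[
|g^{(j)}|_2^2\leq|g^{(j)}|_\infty^2\leq4\Big(\sum_{j\leq i<j'}g^{(i)}(0)^2+|g^{(j')}|_2^2\Big).
\]
Adding $\sum_{i<j}g^{(i)}(0)^2$ proves the first assertion. The second follows from $\|g\|\leq|g|_{\HH,k}$.\qed

\subsection{Proof for Lemma \ref{lm:dim}}

Let $J=\lceil3D/k\rceil$ and $K=kJ$. By (\ref{eq:up}), $3D\leq K\leq4D$. Divide $I$ into $J$ equal cells. Let $\W^0$ be the set of $g\in\W_k$ such that $g,g',\dots,g^{(k-1)}$ vanish at the midpoint of every cell. These $K$ linear conditions are continuous, by (\ref{eq:sup}) applied to the derivatives of $g$. So $\W^0$ is a closed subspace of codimension at most $K$.

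Every $x\in I$ is within $1/J$ of a midpoint. For $g\in\W^0$, we combine (\ref{eq:taylor}), $k!\geq(k/3)^k$ and (\ref{eq:up}) to get
\[
g(x)^2\leq\frac{kJ}{(k!\,J^k)^2}\|g\|^2\leq K\Big(\frac3K\Big)^{2k}\|g\|^2\leq KD^{-2k}\|g\|^2\leq Kr^2\|g\|^2\leq K\|g\|_\Q^2 .
\]
Thus evaluation at $x$ has squared norm at most $K$ on $(\W^0,\|\cdot\|_\Q)$. By Parseval's identity, an orthonormal basis of this space satisfies $\sum_je_j(x)^2\leq K$ for all $x$, and so $\sum_j|e_j|_{2,\Q}^2\leq K$.

Complete it to an orthonormal basis of $\W_k$. This adds at most $K$ functions, each with $|e|_{2,\Q}^2\leq\|e\|_\Q^2=1$. The total is at most $2K\leq8D$.\qed

\section{Proofs for Section \ref{sec:rates}}\label{app:rates}

\subsection{Proof for Theorem \ref{thm:lower}}

We apply Assouad's argument to the hypercube of Lemma \ref{lm:cube}. Let $\mathbf P_\omega$ and $\E_\omega$ be the law of the data and the expectation under $f_\omega$. We may assume that $\tilde f$ takes values in $L^2(\PP)$. With $\theta_j=\PP(\tilde f\phi_j)$, Bessel's inequality gives
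\[
|\tilde f-f_\omega|_{2,\PP}^2\geq\sum_{j=1}^d(\theta_j-\delta\omega_j)^2 .
\]
Suppose $\omega$ and $\omega'$ differ only in coordinate $j$. Then
\[
\mathrm{KL}(\mathbf P_\omega\|\mathbf P_{\omega'})=\frac N2|f_\omega-f_{\omega'}|_{2,\PP}^2=2\eta\leq\frac12 .
\]
Pinsker's inequality $\mathrm{TV}\leq\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Lemma 2.5) shows that $\int\min\{d\mathbf P_\omega,d\mathbf P_{\omega'}\}=1-\mathrm{TV}\geq1/2$. Since $(\theta_j-\delta)^2+(\theta_j+\delta)^2\geq2\delta^2$, it follows that
\[
\E_\omega(\theta_j-\delta\omega_j)^2+\E_{\omega'}(\theta_j-\delta\omega'_j)^2\geq\delta^2 .
\]
Averaging over $\omega$ and summing over $j$,
\[
\sup_{f\in\F}\E|\tilde f-f|_{2,\PP}^2\geq\frac{d\delta^2}2\geq\frac{\eta}{12000}\,\frac DN .\tag*{\qedsymbol}
\]

\subsection{Two variance computations}

\begin{lemma}\label{lm:moments}
(i) Let $V=\sup\{\langle\varepsilon,g\rangle_n:g\in\W_k,\ \|g\|_\Pn\leq1\}$. Then $\E(V^2\mid X)\leq8r^2$.

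(ii) There is a random variable $T\geq0$, depending only on $X$, such that $\E T\leq A$ and
\[
|g|_{2,\PP}^2\leq T\|g\|_\Pn^2\qquad\text{for all }g\in\W_k .
\]
\end{lemma}

\begin{proof}
(i) Fix $X$ and take the basis of Lemma \ref{lm:dim} for $\Q=\Pn$. By Parseval's identity, $V^2=\sum_j\langle\varepsilon,e_j\rangle_n^2$. Hence
\[
\E(V^2\mid X)=\frac{\sigma^2}n\sum_j|e_j|_n^2\leq\frac{8D}N=8r^2 .
\]

(ii) Now take the basis $(e_j)$ of Lemma \ref{lm:dim} for $\Q=\PP$, and any orthonormal basis $(u_i)$ of $(\W_k,\|\cdot\|)$. Neither basis is random. Lemma \ref{lm:norms}(i) and Parseval's identity give $\sum_iu_i(x)^2\leq6$ for all $x$. Put
\[
Z=\sum_{i,j}\big[(\PP-\Pn)(u_ie_j)\big]^2 .
\]
The expectation of each term is the variance of a sample mean, so
\[
\E Z\leq\frac1n\sum_{i,j}\PP(u_i^2e_j^2)\leq\frac{48D}n=\frac{48r^2}{\sigma^2}.
\]
Expand $g=\sum_i\alpha_iu_i=\sum_j\beta_je_j$. Both series converge uniformly, by Lemma \ref{lm:norms}(i). Cauchy--Schwarz gives
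\begin{align*}
\|g\|_\PP^2-\|g\|_\Pn^2=(\PP-\Pn)(g^2)&=\sum_{i,j}\alpha_i\beta_j\,(\PP-\Pn)(u_ie_j)\\
&\leq\sqrt Z\,\|g\|\,\|g\|_\PP\leq\tfrac12Z\|g\|^2+\tfrac12\|g\|_\PP^2 .
\end{align*}
Therefore $|g|_{2,\PP}^2\leq\|g\|_\PP^2\leq2\|g\|_\Pn^2+Z\|g\|^2\leq(2+Z/r^2)\|g\|_\Pn^2$. Take $T=2+Z/r^2$.
\end{proof}

In what follows, $\Delta=\hat f-f$, which lies in $\W_\ell\subseteq\W_k$. Since $T$ depends only on $X$,
\begin{equation}\label{eq:transfer}
\E|\Delta|_{2,\PP}^2\leq\E\Big[T\,\E\big(\|\Delta\|_\Pn^2\mid X\big)\Big].
\end{equation}
It remains to bound $\|\Delta\|_\Pn$ in terms of $V$.

\subsection{Proof for Theorem \ref{thm:sob}}

The derivative of the objective (\ref{eq:krr}) at $\hat f$ in the direction $\Delta$ vanishes, so
\[
|\Delta|_n^2+\lambda\langle\hat f,\Delta\rangle_{\HH,\ell}=\langle\varepsilon,\Delta\rangle_n\leq V\|\Delta\|_\Pn .
\]
By Lemma \ref{lm:norms}(iii),
\[
\langle\hat f,\Delta\rangle_{\HH,\ell}\geq\tfrac12|\Delta|_{\HH,\ell}^2-\tfrac12|f|_{\HH,\ell}^2\geq\tfrac18\|\Delta\|^2-2R^2 .
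\]
With $r^2/\kappa\leq\lambda\leq\kappa r^2$, these two displays give
\[
\|\Delta\|_\Pn^2\leq8\kappa V\|\Delta\|_\Pn+16\kappa^2R^2r^2 .
\]
Since $x^2\leq ax+b$ implies $x^2\leq a^2+2b$, we obtain
\begin{equation}\label{eq:b1}
\|\Delta\|_\Pn^2\leq64\kappa^2V^2+32\kappa^2R^2r^2 .
\end{equation}
The theorem follows from (\ref{eq:transfer}) and Lemma \ref{lm:moments}.\qed

\subsection{Proof for Theorem \ref{thm:holder}}

The class $\U_\ell$ is convex and contains $f$. So the derivative of the objective (\ref{eq:cnls}) at $\hat f$ in the direction $-\Delta$ is nonnegative, which reads $|\Delta|_n^2\leq\langle\varepsilon,\Delta\rangle_n$. Both $f$ and $\hat f$ lie in $\U_k$, so $\|\Delta\|\leq4R$ by Lemma \ref{lm:norms}(ii). Hence $\|\Delta\|_\Pn^2\leq V\|\Delta\|_\Pn+16R^2r^2$, and
\begin{equation}\label{eq:b2}
\|\Delta\|_\Pn^2\leq V^2+32R^2r^2 .
\end{equation}
The theorem follows from (\ref{eq:transfer}) and Lemma \ref{lm:moments}.\qed

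\subsection{Proof for Corollary \ref{cor:smse}}

Given $X$, the variable $V^2$ is a nonnegative quadratic form in $\varepsilon$, and $V^2\leq n^{-1}\sum_i\varepsilon_i^2$ by Cauchy--Schwarz. Thus $NV^2=\sum_i\mu_i\xi_i^2$ with independent standard normal $\xi_i$ and $\mu_i\in[0,1]$. Lemma \ref{lm:moments}(i) gives $\sum_i\mu_i\leq8D$, so
\[
\E\big(e^{NV^2/4}\mid X\big)=\prod_i(1-\mu_i/2)^{-1/2}\leq e^{\sum_i\mu_i/2}\leq e^{4D}.
\]
By Markov's inequality, $V^2\leq(16+4t)r^2$ with probability at least $1-e^{-tD}$. Now use $D=nr^2/\sigma^2$, $|\Delta|_n\leq\|\Delta\|_\Pn$, and (\ref{eq:b1}) or (\ref{eq:b2}).\qed

\subsection{Proof for Corollary \ref{cor:inf}}

Properties (\ref{eq:up}) and (\ref{eq:low}) hold with $s=\infty$ and $k=D=m$. In the proof of Lemma \ref{lm:cube} we have $J=1$, so each $f_\omega$ is a polynomial with $\sum_{j\geq0}|f_\omega^{(j)}|_\infty^2\leq R^2$. It therefore lies in $\F$, and the lower bound follows as before.

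The upper bounds use only that $f\in\U_\ell$ or that $|f|_{\HH,\ell}\leq2R$. The first holds on $\U_\infty$ by definition. The second holds on $\Sob_\infty$ because Cauchy--Schwarz gives $|f^{(\ell)}|_\infty^2\leq3\sum_{j\geq\ell}a_j^2$.\qed

\begin{thebibliography}{99}
\bibitem{as} Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1021--1024.
\bibitem{bs} Birman, M. Sh. and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik} 73, 331--355.
\bibitem{cd} Caponnetto, A. and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.
\bibitem{ib} Ibragimov, I. (2001). Estimation of analytic functions. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes--Monograph Series 36.
\bibitem{lgz} Lin, S.-B., X. Guo and D.-X. Zhou (2017). Distributed learning with regularized least squares. \emph{J. Mach. Learn. Res.} 18. arXiv:1608.03339.
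\bibitem{mr} Mourtada, J. and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\bibitem{st} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem{ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{vg} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem{zh} Zhang, T. (2005). Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Computation} 17, 2077--2098.
\bibitem{zhu} Zhu, Y. (2021). Phase transitions in nonparametric regressions. arXiv:2112.03626. Numbering refers to the draft of October 4, 2023.
\end{thebibliography}

\end{document}
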